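\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{hyperref}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\tth}{t_{\rm Th}}
\newcommand{\sprod}{\sideset{}{'}\prod}
\newcommand{\stmt}[2]{\par\smallskip\noindent\textbf{#1.} {\itshape #2}\par\smallskip}
\newcommand{\done}{\hfill$\square$}
\newcommand{\titleinfo}{Near-Poisson lower bound on the spectral form factor at all times in the weakly coupled random phase chain}

\begin{document}

\title{\titleinfo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds on the ensemble-averaged spectral form factor $K_L(t)$ of the random phase Floquet chain, with $L$ sites, open ends and fixed local dimension $q$. For every $q$ and $\delta>0$, and all sufficiently weak couplings, $K_L(t)\ge e^{-\delta L}\min(t,q)^L$ for all lengths and all times. The Thouless time is then at least $e^{-2\delta L}$ times the Heisenberg time at large $L$, whereas at $q=\infty$ it is logarithmic in $L$ for any non-zero coupling. The proof combines an exact inequality, which comes from histories in which one site never changes state, with a short multiscale diagonalisation that needs no assumption on level spacings. The inequality also applies at arbitrary coupling. For $q=2$ it shows that at least one of the chains of lengths $\ell$ and $2\ell+1$ has a Thouless time exponential in $\ell$. For $q\ge3$ it shows that random matrix statistics cannot hold both in law and in the mean throughout the regime $t\asymp L^{1/(q-2)}$.
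\end{abstract}

\maketitle

Level statistics are the standard test of whether an isolated many-body system is chaotic. A chaotic spectrum is expected to be as rigid as that of a random matrix, and a localised one to fluctuate like a set of independent points \cite{Mehta,Haake}. The spectral form factor separates the two cases by a wide margin. In random matrix theory (RMT) it follows a linear ramp up to the Heisenberg time. For independent levels it is as large as the Hilbert space dimension from the start.

Neither behaviour is easy to derive from local interactions. The ramp has been established in dual-unitary circuits \cite{BKP1,BKP2} and at infinite local dimension \cite{CDC0,CDC}, and obtained from periodic orbit theory \cite{KLP}. On the localised side there are calculations that assume independent levels \cite{PPK}, a picture based on paired Feynman histories \cite{GC1,GC2}, and exact results for a special family of strongly localised circuits \cite{BKP3}. Numerical form factors have also been used to question the existence of a localised phase, by extrapolating to a Thouless time of order $L^2$ at every disorder strength \cite{Suntajs}.

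Here we consider the random phase model of Chan, De Luca and Chalker \cite{CDC}. At infinite local dimension $q$ they mapped its form factor to a Potts partition function. In one dimension this gives a Thouless time $\ln L/\varepsilon$ for every coupling $\varepsilon>0$. For finite $q$ they proposed, on numerical and heuristic grounds, three departures from this solution. (i) At weak coupling there is a localised phase, in which the form factor rises to $q^L$ in a time independent of $L$. (ii) At $q=2$ there is no ergodic phase at any coupling, a property now quoted as a known feature of the model \cite{HLC}. (iii) In the ergodic phase, rare weak links limit the growth of the spectral correlation length to a power of time, and some mechanism more effective than a weak bond may be at work. We prove a theorem about the form factor corresponding to each proposal. The first is our main result. We know of no earlier bound of this kind for a generic interacting chain that is uniform in both length and time.

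The model is an open chain of $L$ sites with $q\ge2$ states each. Its Floquet operator is $W=W_2W_1$. The factor $W_1=U_1\otimes\cdots\otimes U_L$ consists of independent Haar unitaries. The factor $W_2$ is diagonal, with entries
\begin{equation}
\exp\Big(i\sum_{x=1}^{L-1}\varphi^{(x)}_{a_x,a_{x+1}}\Big),
\end{equation}
where the $\varphi^{(x)}_{\alpha,\beta}$ are independent centred Gaussians of variance $\varepsilon$. For integer $t\ge1$ the form factor is
\begin{equation}
K_L(t)=\langle|\Tr W^t|^2\rangle ,
\end{equation}
and we set $K_0=1$. At $\varepsilon=0$ it equals $\min(t,q)^L$ \cite{Mehta}.

For $t\ll q^L$, RMT predicts $K_L(t)\simeq\kappa t$, with $\kappa=2$ if there is time-reversal symmetry and $\kappa=1$ otherwise. We define the Thouless time $\tth(L)$ as the least positive integer such that
\begin{equation}\label{ramp}
|K_L(t)-\kappa t|\le \kappa t/10
\end{equation}
for all $t$ with $\tth(L)\le t\le q^L/20$. Our statements about $\tth$ hold for either value of $\kappa$. The relevant value at $q=2$ is $\kappa=2$: a $2\times2$ unitary is symmetric up to diagonal phases, so $W$ is then conjugate to a symmetric unitary.

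\stmt{Theorem 1}{For every $q\ge2$ and $\delta>0$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{main}
K_L(t)\ge e^{-\delta L}\min(t,q)^L
\end{equation}
for all $L\ge1$ and all $t\ge1$.}

No average over time is taken, and $\varepsilon_0$ depends on neither $t$ nor $L$. The exponent is optimal up to $\delta$. Indeed the discriminant of $W$ is a non-zero analytic function of the gates, so the spectrum is almost surely simple and the long-time average of $K_L$ is exactly $q^L$.

By (\ref{main}), $K_L(t)\ge e^{\delta L}t$ whenever $q\le t\le e^{-2\delta L}q^L$. For large $L$ this gives
\begin{equation}
\tth(L)\ge e^{-2\delta L}q^L ,
\end{equation}
which excludes any polynomial scaling of $\tth$ at weak coupling. The bound also controls spectral rigidity. The number of eigenphases in an arc of length $\theta$ has mean $\bar n=q^L\theta/2\pi$ and variance $2\pi^{-2}\sum_{t\ge1}K_L(t)\sin^2(t\theta/2)/t^2$. For $\theta\le1/q$, the terms with $1\le t\theta\le3$ show that this variance is at least an absolute constant times $e^{-\delta L}\bar n$. In RMT it grows only as $\ln\bar n$.

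The next two results hold at any coupling.

\stmt{Theorem 2}{Let $q=2$, $\ell\ge1$ and $t\ge3$. Then (\ref{ramp}) fails at time $t$ for at least one of the lengths $\ell$ and $2\ell+1$. Hence, for $\ell\ge6$,
\begin{equation}
\max\{\tth(\ell),\tth(2\ell+1)\}>2^\ell/20 .
\end{equation}}

For larger $q$ we use the growth rate $\lambda(t)=\lim_{L\to\infty}K_L(t)^{1/L}$, whose existence is shown below. The correlation length of Ref.~\cite{CDC} is $\xi(t)=\ln t/\ln\lambda(t)$. Recall that in the unitary ensemble $|\Tr W^t|^2/t$ is asymptotically exponential with mean one.

\stmt{Theorem 3}{Fix $q\ge3$ and $\varepsilon$. Suppose that $|\Tr W^t|^2/t$ converges in law to an exponential variable of mean one along every sequence with $t\to\infty$ and $q!\,L/t^{q-2}\to u\in(0,\infty)$. Then along every such sequence
\begin{equation}\label{eu}
\liminf K_L(t)/t\ge e^{u}.
\end{equation}
Moreover, as $t\to\infty$,
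\begin{equation}\label{xi}
0<\xi(t)\le(1+o(1))\,t^{q-2}\ln t/q!\,.
\end{equation}}

Thus RMT fails on the scale $t\asymp L^{1/(q-2)}$, either for typical samples or for the mean. The exponent $q-2$ is smaller than the weak-link estimate $(q-1)^2/2$ of Ref.~\cite{CDC}. At $q=3$, where the data of that work grew more slowly than the estimate $t^2$, the bound (\ref{xi}) is of order $t\ln t$.

All three proofs start from one inequality. Call a site \emph{frozen} in a Feynman history if its state is the same at all $t$ steps. Since $|U_{\alpha\alpha}|^2$ has density $(q-1)(1-y)^{q-2}$ on $[0,1]$, the total weight of the frozen histories of one site is
\begin{equation}
p(t)=\sum_{\alpha=1}^q\langle|U_{\alpha\alpha}|^{2t}\rangle=q\binom{t+q-1}{q-1}^{-1}\sim\frac{q!}{t^{q-1}} .
\end{equation}
We write $\langle\,\cdot\,;\mathcal E\rangle$ for the average restricted to an event $\mathcal E$, without normalisation.

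\stmt{Lemma 1}{For each site $x$ let $\mathcal E_x$ be an event determined by the moduli of the entries of $U_x$. Let $\mathcal S$ be a set of sites. Then
\begin{multline}\label{frozen}
\Big\langle|\Tr W^t|^2;\bigcap_x\mathcal E_x\Big\rangle\ge
\prod_{x\in\mathcal S}\sum_\alpha\big\langle|(U_x)_{\alpha\alpha}|^{2t};\mathcal E_x\big\rangle\\
\times\prod_I\Big\langle|\Tr W_I^t|^2;\bigcap_{x\in I}\mathcal E_x\Big\rangle ,
\end{multline}
where $I$ runs over the segments left on deleting $\mathcal S$, and $W_I$ is the Floquet operator of $I$ alone. In particular, for all $\ell,\ell'\ge0$,
\begin{equation}\label{super}
K_{\ell+\ell'+1}(t)\ge p(t)\,K_\ell(t)\,K_{\ell'}(t).
\end{equation}}

\emph{Proof.} Expand $\Tr W^t$ in closed histories. Group them according to the numbers $n_{x,\alpha}$ of steps that the sites $x\in\mathcal S$ spend in the states $\alpha$. Multiplying $U_x$ on the left by ${\rm diag}(e^{i\theta_\alpha})$ preserves the ensemble and the events, and multiplies a group by $\exp(i\sum_\alpha n_{x,\alpha}\theta_\alpha)$. Distinct groups are therefore orthogonal, and discarding some of them gives a lower bound.

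Keep the groups in which each $x\in\mathcal S$ is frozen, in some state $\alpha_x$. As $W_2$ is diagonal, such a group equals $\prod_{x\in\mathcal S}(U_x)_{\alpha_x\alpha_x}^t$ times a product of traces over the segments. A frozen site only multiplies the unitaries of its neighbours by diagonal phases, which are independent of those unitaries. Haar invariance removes these phases without changing the events. \done

By (\ref{super}) the sequence $n\mapsto pK_{n-1}$ is supermultiplicative. Hence $\lambda(t)$ exists and equals $\sup_\ell(pK_\ell)^{1/(\ell+1)}$. The inequality also explains why qubits are special. Cutting a chaotic chain at a frozen site costs $p(t)$ and gains a second ramp factor $t$. The product $tp(t)$ tends to $2$ for $q=2$, and to $0$ for $q\ge3$.

\emph{Proof of Theorem 2.} Here $p=2/(t+1)$. If (\ref{ramp}) holds at length $\ell$ and $t\ge3$, then $pK_\ell\ge1.8\,t/(t+1)\ge1.35$. So (\ref{super}) gives $K_{2\ell+1}\ge1.35K_\ell>1.2\,\kappa t$. For the last claim take $t=\lfloor2^\ell/20\rfloor$. \done

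\emph{Proof of Theorem 3.} Call a site slow if $\max_\alpha|U_{\alpha\alpha}|^2\ge1-q\ln t/t$. This has probability at most $q(q\ln t/t)^{q-1}$. A chain of length $O(t^{q-2})$ therefore has no slow site, with probability tending to one. Let $Q_\ell$ be the form factor at length $\ell$ restricted to that event, with $Q_0=1$. The hypothesis and Fatou's lemma give $Q_\ell\ge(1-o(1))t$, uniformly for $\ell tp$ in compact subsets of $(0,\infty)$. Also
\[
p':=\sum_\alpha\langle|U_{\alpha\alpha}|^{2t};{\rm slow}\rangle\ge p-qt^{-q}=(1-o(1))p .
\]
Split the ensemble according to the exact set $\mathcal S$ of slow sites and apply (\ref{frozen}) to each part:
\begin{equation}\label{renewal}
K_L\ge\sum_{\mathcal S}p'^{\,|\mathcal S|}\prod_IQ_{|I|}.
\end{equation}
For fixed $m$, the sets with $m$ elements contribute at least $(1-o(1))\,t\,u^m/m!$. This proves (\ref{eu}).

Next fix $0<c<1$ and put $\zeta=e^{ctp}$. The sum $r=\sum_\ell p'Q_\ell\zeta^{-\ell-1}$ has lower limit at least $\int_0^\infty e^{-cu}du>1$. For large $t$, (\ref{renewal}) then gives $\sum_LK_L\zeta^{-L}\ge(\zeta/p')\sum_{m\ge1}r^m=\infty$. Hence $\ln\lambda(t)\ge ctp$, which proves (\ref{xi}). \done

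For Theorem 1, the inequality (\ref{super}) reduces a chain of any length to pieces of length $O(\ln t)$. These are treated by the following result, proved in the supplementary material.

\stmt{Proposition 1}{For every $q$, $\delta'>0$ and integer $M\ge1$ there are $t_0\ge2$ and $\varepsilon_1>0$ such that $K_\ell(t)\ge e^{-5\delta'\ell}q^\ell$ whenever $\varepsilon\le\varepsilon_1$, $t\ge t_0$ and $q^\ell\le t^M$.}

\emph{Proof of Theorem 1.} Take $\delta'=\delta/6$ and $M\ge2q\ln q/\delta'$. For $t\ge t_0$ put $\ell=\lfloor M\ln t/\ln q\rfloor$, and write $L=m(\ell+1)+r$ with $0\le r\le\ell$. By (\ref{super}) and Proposition 1,
\begin{equation}\label{glue}
K_L\ge p^mK_\ell^mK_r\ge(p/q)^me^{-5\delta'L}q^L .
\end{equation}
Now $p/q\ge(t+1)^{1-q}\ge t^{-2q}$ and $m\le L\ln q/(M\ln t)$. Hence $(p/q)^m\ge e^{-\delta'L}$, as required.

For $t<t_0$ we have $p/q\ge t_0^{-q}$. Choose instead a fixed $\ell$ with $t_0^{-q/(\ell+1)}\ge e^{-\delta'}$. By continuity at $\varepsilon=0$, for small $\varepsilon$ we have $K_n(t)\ge e^{-5\delta'n}\min(t,q)^n$ for the finitely many pairs with $n\le\ell$ and $t<t_0$. The argument in (\ref{glue}) again gives (\ref{main}). \done

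The proof of Proposition 1 diagonalises the short chain to an accuracy $t^{-M-2}$, up to logarithms, on whole boxes of single-site eigenphases. These boxes have side at least $t^{-1/2}$ and together carry probability at least $e^{-O(\delta')\ell}$. On each box the $q^\ell$ phase factors in $\Tr W^t$ are nearly orthogonal functions, so their squared moduli add.

Iterative diagonalisation of disordered spin chains was introduced by Imbrie, who assumed a bound on level attraction \cite{Imbrie}; see also \cite{Huveneers,LLA}. The closest precedent for our step is the theorem of De Roeck, Giacomin, Huveneers and Pro\'sniak \cite{DGHP}. They showed without that assumption that a strongly disordered spin-$1/2$ Hamiltonian is quasi-locally diagonalisable with probability at least $e^{-\delta L}$. We take from them the aim of an exponentially small probability, and the expansion of an energy denominator to its left and right.

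Those proofs estimate products of denominators over entire diagrams. Ours is shorter because it propagates a single norm, the sum of a small power of the matrix elements, in the spirit of fractional moment bounds \cite{AM}. Resonant matrix elements are left in the perturbation. Their total weight is small on average because the eigenphases are revealed only a few digits at a time. We also use ordered products of local unitaries throughout, which avoids the factorial growth of nested commutators.

Several questions are left unanswered. Theorem 1 concerns the mean, which can be dominated by rare samples, and it does not prove that a typical long chain is localised. We have no matching upper bound uniform in time, and we do not show that $\lambda(t)\to q$ at fixed coupling. Likewise, Theorem 2 shows that the qubit chain fails the form factor test for chaos whether or not it is localised, and leaves its phase undecided. Finally, it would be interesting to know whether the exponent $q-2$ is attained at strong coupling.

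\onecolumngrid
\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material\\ \titleinfo}
\end{center}

This supplement proves Proposition 1 in three parts:
\begin{itemize}
\item A norm for local operators, and a lemma that brings a product of local unitaries to a standard order.
\item The iterative diagonalisation.
\item The resulting bound on the form factor of a short chain.
\end{itemize}
The chain is $[1,\ell]$. The letters $I,J,\Lambda$ denote non-empty intervals in it, and $|I|$ is the number of sites in $I$. Unless stated otherwise, constants $C$ depend only on $q$.

\section{Local operators and ordered products}

Fix $0<s\le1/100$. Operators will depend on parameters $\omega=(\omega_{x,\alpha})$, with $1\le x\le\ell$ and $1\le\alpha\le q$, which range over a complex polydisc $\mathcal P$ with real centre. An \emph{operator on} a set of sites is a matrix $Z(a,b)$ indexed by configurations of that set. Its entries are bounded holomorphic functions on $\mathcal P$ that depend only on the parameters of those sites. It acts as the identity on other sites. We call it Hermitian if it is so for real $\omega$. Put
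\begin{equation}
\|Z\|=\sum_{a,b}\ \sup_{\mathcal P}|Z(a,b)|^s ,
\end{equation}
where the sum is over configurations of the declared set. This quantity is countably subadditive, and is not increased by a scalar factor of modulus at most one. Moreover
\begin{equation}\label{alg}
\|ZZ'\|\le\|Z\|\,\|Z'\|,\qquad\|Z\|_{\rm op}\le\|Z\|^{1/s},
\end{equation}
where $ZZ'$ is regarded as an operator on the union of the two sets. The first inequality holds because an entry of $Z$ and an entry of $Z'$ together contribute to at most one entry of $ZZ'$.

We write $\prod'_I$ for a product over all intervals in \emph{standard order}: by increasing left end and, for equal left ends, by decreasing right end.

\stmt{Lemma S1}{Let $j$ run over a finite ordered set, and let $Y_{j,I}$ be Hermitian operators on intervals $I$. Assume that, for each $j$, the intervals with $Y_{j,I}\ne0$ have a site in common. Assume also that, for some $\nu\ge1$ and some $\beta$ below an absolute constant,
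\[
\sum_j\sum_{I\ni x}e^{\nu|I|}\|Y_{j,I}\|\le\beta\qquad\text{for every site }x .
\]
Then $\prod_j\exp(i\sum_IY_{j,I})=\prod'_\Lambda e^{iZ_\Lambda}$, where $Z_\Lambda$ is a Hermitian operator on $\Lambda$ and
\begin{equation}\label{reorder}
\Big\|Z_\Lambda-\sum_jY_{j,\Lambda}\Big\|\le C\beta^2|\Lambda|^2e^{-(\nu-8\beta)|\Lambda|}.
\end{equation}}

\emph{Proof.} Let $X^\Lambda=\prod_j\exp(i\sum_{I\subset\Lambda}Y_{j,I})$, with $X^\emptyset=1$. For $\Lambda=[x,y]$ define
\[
G_\Lambda=X^{[x,y]}\,\big(X^{[x+1,y]}\big)^{-1}\,X^{[x+1,y-1]}\,\big(X^{[x,y-1]}\big)^{-1}.
\]
This is an operator on $\Lambda$, unitary for real $\omega$. The product over decreasing $y$ telescopes to $X^{[x,\ell]}(X^{[x+1,\ell]})^{-1}$. The product over increasing $x$ then gives $\prod'_\Lambda G_\Lambda=X^{[1,\ell]}$.

Multiply each $Y_{j,I}$ by a scalar variable $z_{j,I}$ and expand $G_\Lambda$ in these variables. Fix a site $v\in\Lambda$ and set $z_{j,I}=0$ whenever $v\in I$. By the common-site assumption, each exponential now acts entirely on one side of $v$. So each of the four operators $X^{[x',y']}$ factorises as $X_{\rm l}^{x'}X_{\rm r}^{y'}$, with factors acting to the left and to the right of $v$. These factors cancel in pairs, and $G_\Lambda=1$. It follows that a non-constant monomial has coefficient zero unless its intervals cover $\Lambda$. In particular the linear term, at $z=1$, is $i\sum_jY_{j,\Lambda}$.

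By (\ref{alg}), a word in the $Y_{j,I}$ whose intervals cover $\Lambda$ has norm at most $e^{-\nu|\Lambda|}\prod e^{\nu|I|}\|Y_{j,I}\|$, the product being over its letters. Put $w_j=\sum_{I\subset\Lambda}e^{\nu|I|}\|Y_{j,I}\|\le\beta$ and $w=\sum_jw_j\le\beta|\Lambda|$. The Taylor coefficients of an exponential have modulus at most one. The covering words of length two or more therefore have total norm at most
\[
e^{-\nu|\Lambda|}\Big[\prod_j(1-w_j)^{-4}-1-4w\Big]\le36\,w^2e^{8w}e^{-\nu|\Lambda|}.
\]
Thus $G_\Lambda-1-i\sum_jY_{j,\Lambda}$ obeys the bound in (\ref{reorder}). Also $\|\sum_jY_{j,\Lambda}\|\le\beta e^{-\nu|\Lambda|}$, so $\|G_\Lambda-1\|\le1/2$ for small $\beta$. Define $Z_\Lambda=-i\log G_\Lambda$ by the power series. It is Hermitian, and $\|iZ_\Lambda-(G_\Lambda-1)\|\le2\|G_\Lambda-1\|^2$. This gives (\ref{reorder}). \done

\section{Iterative diagonalisation}

Let $V_x$ be Hermitian operators on $\{x,x+1\}$ that do not depend on $\omega$. For $\omega\in[0,2\pi]^{q\ell}$ consider
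\begin{equation}\label{Wom}
W(\omega)=e^{iV_1}\cdots e^{iV_{\ell-1}}\,e^{iH_0},\qquad H_0(a)=\sum_x\omega_{x,a_x},
\end{equation}
where $H_0$ is diagonal. Starting from an integer $n_0$ and $\mu_0=2$, define
\[
n_{k+1}=\lceil3n_k/2\rceil,\qquad g_k=2^{-n_k},\qquad\eta_k=2\pi g_k^2,\qquad\sigma_k=g_k^{1/1000},\qquad\mu_{k+1}=\mu_k-4\sigma_k .
\]
We take $n_0$ large in terms of $q$. Then all $\mu_k\ge1$, $\sum_kg_k\le2g_0$, and the positive powers of $g_k$ that appear below absorb the constants $C$. Note that
\begin{equation}\label{scales}
g_{k+1}\ge\tfrac12g_k^{3/2},\qquad g_k^3\le\eta_{k+1}\le g_k\eta_k .
\end{equation}
A \emph{$k$-box} is a cube of the grid of mesh $\eta_k$ in $[0,2\pi]^{q\ell}$. These grids are nested. For a $k$-box $B$, let $\mathcal P(B)$ be the polydisc of radius $2\eta_k$ with the same centre.

\stmt{Proposition S2}{Suppose that $\|V_x\|\le e^{-4}g_0$ for all $x$. Then for each $k\ge0$ there is a family of good $k$-boxes, which covers a fraction at least $\exp(-\ell\sum_{j<k}\sigma_j)$ of every $0$-box and has the following property. For each good $k$-box $B$ there are Hermitian operators $Z_I$ and $E_I$ on the intervals $I$, defined on $\mathcal P(B)$ and with $E_I$ diagonal, such that for $\omega\in B$ the operator $W(\omega)$ is unitarily equivalent to
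\begin{equation}\label{normal}
Xe^{iH},\qquad X=\sprod_Ie^{iZ_I},\qquad H=H_0+\sum_IE_I .
\end{equation}
On $\mathcal P(B)$ these operators satisfy
\begin{equation}\label{ind}
\|Z_I\|\le g_ke^{-\mu_k|I|},\qquad
\|E_I\|\le e^{-\mu_k|I|}\sum_{j<k}g_j,\qquad
\Big|\frac{\partial E_I(a)}{\partial\omega_{x,\alpha}}\Big|\le e^{-|I|}\sum_{j<k}g_j .
\end{equation}}

\emph{Proof.} All $0$-boxes are good, with $Z_{\{x,x+1\}}=V_x$ and all other $Z_I$ and $E_I$ zero. Now fix a good $k$-box $B$. We drop the index $k$ and use a prime for $k+1$. Choose a $(k+1)$-box $B'\subset B$ uniformly at random. The coordinates of its centre $\bar\omega$ are independent. It suffices to show that $B'$ is good with probability at least $e^{-\sigma\ell}$. Norms of $Z_I$ and $E_I$ refer to $\mathcal P(B)$, and norms of newly defined operators refer to $\mathcal P(B')$. Split $Z_I=D_I+O_I$ into its diagonal and off-diagonal parts.

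\medskip
\emph{Step 1: denominators.} Let $I\subset\Lambda$, and let $a\ne b$ be configurations of $\Lambda$ that agree outside $I$. Put
\[
\Delta^\Lambda(\omega)=\sum_{x\in I}(\omega_{x,a_x}-\omega_{x,b_x})+\sum_{J\subset\Lambda}\big[E_J(a)-E_J(b)\big].
\]
Only intervals $J$ that meet $I$ contribute. For small $g_0$, the last bound in (\ref{ind}) gives, on $\mathcal P(B)$,
\begin{equation}\label{grad}
\sum_{x,\alpha}\Big|\frac{\partial\Delta^\Lambda}{\partial\omega_{x,\alpha}}\Big|\le3|I|,\qquad\qquad
\Big|\frac{\partial\Delta^\Lambda}{\partial\omega_{x,a_x}}-1\Big|\le\frac12\quad\text{if }a_x\ne b_x .
\end{equation}
Set $\gamma=12|I|\eta'$. For $\omega\in\mathcal P(B')$, the first bound shows that the point $P^\Lambda=(\Delta^\Lambda(\bar\omega),\Delta^\Lambda(\omega))$ lies in the convex set
\[
\mathcal C=\{(u,z)\in\mathbb R\times\mathbb C:\ |z-u|\le\gamma/2\}.
\]
Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. If $\gamma\le1$, define on $\mathcal C$
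\[
\chi(u)=\chi_0\big({\rm dist}(u,2\pi\mathbb Z)/\gamma\big),\qquad f(u,z)=\frac{\chi(u)}{e^{iz}-1},
\]
with $f=0$ where $\chi=0$. If $\gamma>1$, put $\chi=f=0$. The dependence of $\chi$ and $f$ on $|I|$ is left implicit. In both cases
\begin{equation}\label{hom}
e^{iz}f=f+\chi .
\end{equation}
Where $\chi\neq0$ we have ${\rm dist}(z,2\pi\mathbb Z)\ge\gamma/2$, and $\gamma\ge g^3$ by (\ref{scales}). So $f$, $\chi$ and their derivatives of order at most two are bounded on $\mathcal C$ by $Cg^{-9}$.

We claim that
\begin{equation}\label{anti}
{\rm Prob}\big[\chi(\Delta^\Lambda(\bar\omega))\ne1\big]\le97|I|\,\eta'/\eta\le97|I|g .
\end{equation}
This is trivial if $\gamma>1$. Otherwise choose $x$ with $a_x\ne b_x$, and fix all coordinates of $\bar\omega$ except $\bar\omega_{x,a_x}$. As that coordinate runs over its $\eta/\eta'$ values, (\ref{grad}) shows that $\Delta^\Lambda(\bar\omega)$ increases in steps of at least $\eta'/2$, through a range shorter than $1$. At most $8\gamma/\eta'+1\le97|I|$ of these values lie within $2\gamma$ of $2\pi\mathbb Z$, which proves the claim.

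\medskip
\emph{Step 2: local pieces.} Let $F$ be one of $f$, $f+\chi$ and $1-\chi$. For $\Lambda\supset I$, let $O_I[F]^\Lambda$ be the operator on $\Lambda$ whose $(a,b)$ entry is $O_I(a,b)F(P^\Lambda)$ if $a\neq b$ agree outside $I$, and zero otherwise. Here and below, configurations are restricted to the relevant interval. The entries are holomorphic on $\mathcal P(B')$, because the cutoff is evaluated at $\bar\omega$. The operator is Hermitian, because $F(-u,-z)=\overline{F(u,z)}$ for real $z$. For $\Lambda=[x,y]$ put
\begin{equation}\label{piece}
O_I[F]_\Lambda=O_I[F]^{[x,y]}-O_I[F]^{[x+1,y]}-O_I[F]^{[x,y-1]}+O_I[F]^{[x+1,y-1]},
\end{equation}
omitting any term whose interval does not contain $I$. Then $O_I[F]^{[1,\ell]}=\sum_{\Lambda\supset I}O_I[F]_\Lambda$.

To bound the $(a,b)$ entry of (\ref{piece}), let $m_J=\sup|E_J(a)|+\sup|E_J(b)|$, with suprema over $\mathcal P(B)$. If $x\notin I$, let $m_{\rm l}$ be the sum of $m_J$ over the intervals $J\subset\Lambda$ that contain $x$ and meet $I$. If $x\in I$, let $m_{\rm l}=1$. Define $m_{\rm r}$ in the same way from $y$. We claim that on $\mathcal P(B')$ the entry is bounded in modulus by
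\begin{equation}\label{maj}
\mathcal M_{I,\Lambda}(a,b)=Cg^{-9}\,\sup_{\mathcal P(B)}|O_I(a,b)|\ \big(m_{\rm l}m_{\rm r}+m_\Lambda\big).
\end{equation}
Suppose first that $x,y\notin I$. Interpolate bilinearly between the four points $P^{\Lambda'}$ that occur in (\ref{piece}). This gives a map $P$ from $[0,1]^2$ into $\mathcal C$, with $|\partial_1P|\le2m_{\rm l}$, $|\partial_2P|\le2m_{\rm r}$ and $|\partial_1\partial_2P|\le2m_\Lambda$. The alternating sum of the four values of $F$ is, up to sign, the integral of $\partial_1\partial_2(F\circ P)$ over the square. The claim follows from the bounds on the derivatives of $F$. If exactly one of $x,y$ lies outside $I$, use the mean value inequality. If $\Lambda=I$, use the bound on $F$ itself.

The majorant (\ref{maj}) does not depend on $B'$. Raise it to the power $s$, expand by subadditivity, and sum over $a,b$. Each term coming from $m_{\rm l}m_{\rm r}$ involves one entry of $O_I$, one of some $E_J$ and one of some $E_{J'}$, where $I\cup J\cup J'=\Lambda$. (The interval $J$ or $J'$ is absent if the corresponding end of $\Lambda$ lies in $I$.) As $a$ and $b$ agree outside $I$, the indices of these entries determine $(a,b)$. The sum of such a term over $a,b$ is therefore at most $\|Z_I\|\|E_J\|\|E_{J'}\|\le ge^{-\mu|\Lambda|}$. The terms from $m_\Lambda$ are treated in the same way. Since $9s\le0.1$,
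\begin{equation}\label{sumM}
\|O_I[F]_\Lambda\|\le\sum_{a,b}\mathcal M_{I,\Lambda}(a,b)^s\le Cg^{0.9}|\Lambda|^2e^{-\mu|\Lambda|}.
\end{equation}

\medskip
\emph{Step 3: the resonant remainder.} Put $R_\Lambda=\sum_{I\subset\Lambda}O_I[1-\chi]_\Lambda$. An entry of $O_I[1-\chi]_\Lambda$ vanishes unless $\chi\ne1$ for one of the at most four intervals in (\ref{piece}). By (\ref{anti}) and (\ref{sumM}), the average of $\|R_\Lambda\|$ over $B'$ is at most $Cg^{1.9}|\Lambda|^5e^{-\mu|\Lambda|}$. Let $\mathcal B_\Lambda$ be the event that $\|R_\Lambda\|>g^{1.7}e^{-\mu'|\Lambda|}$. Markov's inequality gives
\[
{\rm Prob}(\mathcal B_\Lambda)\le Cg^{0.2}|\Lambda|^5e^{-4\sigma|\Lambda|}\le g^{0.1}e^{-2\sigma|\Lambda|}.
\]
The event $\mathcal B_\Lambda$ depends only on the coordinates of $\bar\omega$ at the sites of $\Lambda$. We use the Lov\'asz local lemma \cite{AS} in the following form. If numbers $y_\Lambda\in[0,1)$ satisfy
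\[
{\rm Prob}(\mathcal B_\Lambda)\le y_\Lambda\prod_{\Lambda'\cap\Lambda\ne\emptyset}(1-y_{\Lambda'})\qquad\text{for all }\Lambda,
\]
then with probability at least $\prod_\Lambda(1-y_\Lambda)$ no $\mathcal B_\Lambda$ occurs. Take $y_\Lambda=g^{0.1}e^{-\sigma|\Lambda|}$. For each site $x$ we have $\sum_{\Lambda\ni x}y_\Lambda\le g^{0.1}\sigma^{-2}\le\sigma/2$. The product in the condition is thus at least $e^{-\sigma|\Lambda|}$, and the condition holds. Likewise $\prod_\Lambda(1-y_\Lambda)\ge e^{-\sigma\ell}$. We declare $B'$ good if no $\mathcal B_\Lambda$ occurs.

\medskip
\emph{Step 4: conjugation.} Let $B'$ be good. Define
\[
S=\sprod_I\exp\big(iO_I[f]^{[1,\ell]}\big),\qquad
\tilde S=\sprod_I\exp\big(iO_I[f+\chi]^{[1,\ell]}\big).
\]
These are unitary for real $\omega$. Conjugation by $e^{iH}$ multiplies the $(a,b)$ entry of $O_I[f]^{[1,\ell]}$ by $\exp(i\Delta^{[1,\ell]}(\omega))$. So (\ref{hom}) gives the exact identity $e^{iH}Se^{-iH}=\tilde S$. Hence
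\[
S\,Xe^{iH}\,S^{-1}=X'e^{iH'},\qquad X'=S\,X\,\tilde S^{-1}\prod_Ie^{-iD_I},\qquad H'=H+\sum_ID_I .
\]
The operator $X'$ has the form treated in Lemma S1. Its generators are the $Z_I$, the $-D_I$, and the families $(O_I[f]_\Lambda)_{\Lambda\supset I}$ and $(-O_I[f+\chi]_\Lambda)_{\Lambda\supset I}$. Within each family all intervals contain $I$. Take $\nu=\mu-\sigma$. By (\ref{ind}) and (\ref{sumM}), the sum in the hypothesis of the lemma is at most
\[
Cg^{0.9}\sum_{n\ge1}n^5e^{-\sigma n}\le Cg^{0.9}\sigma^{-6}\le g^{0.85}=:\beta ,
\]
and $8\beta\le\sigma$. The generators on a given interval $\Lambda$ add up to $O_\Lambda-\sum_{I\subset\Lambda}O_I[\chi]_\Lambda$. This equals $R_\Lambda$, since $O_I[1]_\Lambda$ is $O_I$ for $\Lambda=I$ and zero otherwise. The lemma therefore gives $X'=\prod'_\Lambda e^{iZ'_\Lambda}$ with
\[
\|Z'_\Lambda\|\le g^{1.7}e^{-\mu'|\Lambda|}+Cg^{1.7}|\Lambda|^2e^{-(\mu-2\sigma)|\Lambda|}
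\le Cg^{1.7}\sigma^{-2}e^{-\mu'|\Lambda|}\le g'e^{-\mu'|\Lambda|}.
\]
This is the first bound in (\ref{ind}) at level $k+1$. The second is immediate for $E'_I=E_I+D_I$. For the third, note that $|D_I(a)|\le\|Z_I\|^{1/s}\le g^{100}e^{-|I|}$ on $\mathcal P(B)$. Also $\mathcal P(B')$ lies in the polydisc of radius $\eta$ concentric with $\mathcal P(B)$. Cauchy's estimate bounds the first derivatives of $D_I(a)$ there by $g^{100}e^{-|I|}/\eta\le ge^{-|I|}$. \done

\section{Spectral form factor of a short chain}

\emph{Proof of Proposition 1.} Write $U_x=\Omega_x\,{\rm diag}(e^{i\omega_{x,\alpha}})\,\Omega_x^\dagger$. By Weyl's integration formula we may take $\Omega_x$ to be Haar distributed and $\omega_x\in[0,2\pi]^q$ to be independent of it, with a continuous density $\rho$. Conjugation by $\bigotimes_x\Omega_x$ brings $W$ to the form (\ref{Wom}). The entries of $V_x$ are bounded by $\max_{\alpha,\beta}|\varphi^{(x)}_{\alpha,\beta}|$.

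We choose the constants in the following order. First put $s=\min\{1/100,\,1/(6M+12)\}$. Next take $n_0$ so large that Proposition S2 applies, that $\sum_k\sigma_k\le\delta'$, and that the lower Riemann sum of $\rho$ on the grid of mesh $\eta_0$ is at least $e^{-\delta'}$. Then take $\varepsilon_1$ so small that, for $\varepsilon\le\varepsilon_1$, each bond satisfies
\begin{equation}\label{weak}
q^4\max_{\alpha,\beta}|\varphi^{(x)}_{\alpha,\beta}|^s\le e^{-4}g_0
\end{equation}
with probability at least $e^{-\delta'}$. Fix any $\Omega_x$, and any couplings that satisfy (\ref{weak}) on all bonds. Then $\|V_x\|\le e^{-4}g_0$, and it remains to average over $\omega$.

Let $t\ge\eta_0^{-2}$ and $q^\ell\le t^M$, with $\ell\ge1$. Let $k$ be the largest index with $\eta_k\ge t^{-1/2}$. By (\ref{scales}), $g_k^3\le\eta_{k+1}<t^{-1/2}$, so $g_k^{1/s}\le t^{-M-2}$. Let $B$ be a good $k$-box. For $\omega\in B$, (\ref{alg}) and (\ref{ind}) give $\|X-1\|_{\rm op}\le\ell^2t^{-M-2}$. Since $X$ and $e^{iH}$ are unitary,
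\begin{equation}\label{trace}
\Big|\Tr W^t-\sum_ae^{itH(a)}\Big|\le q^\ell\,t\,\ell^2t^{-M-2}\le\ell^2/t .
\end{equation}

Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(-\frac12,\frac12)$, with $\int\phi\ge e^{-\delta'/q}$. Let $v_{x,\alpha}$ be the coordinates of $\omega$ measured from the centre of $B$ in units of $\eta_k$. Let $\langle\cdot\rangle_\phi$ be the normalised average over $B$ with weight $\prod_{x,\alpha}\phi(v_{x,\alpha})$. The uniform average over $B$ of a non-negative function is at least $e^{-\delta'\ell}$ times its average $\langle\cdot\rangle_\phi$.

For $a\ne b$ choose $x$ with $a_x\ne b_x$, and regard $\psi=[H(a)-H(b)]/\eta_k$ as a function of $v=v_{x,a_x}$ alone. By (\ref{grad}), $\psi'$ is holomorphic for $|v|<2$ and satisfies $|\psi'-1|\le\frac12$ there. So each derivative of $1/\psi'$ is bounded on $[-\frac12,\frac12]$ by a constant that depends only on its order. Integrating by parts $2M+2$ times in $v$ gives
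\[
\big|\big\langle e^{it[H(a)-H(b)]}\big\rangle_\phi\big|\le C'(t\eta_k)^{-2M-2}\le C't^{-M-1},
\]
where $C'$ depends only on $M$ and $\phi$. Summing over $a$ and $b$, and using $q^\ell\le t^M$,
\[
\Big\langle\Big|\sum_ae^{itH(a)}\Big|^2\Big\rangle_\phi\ge q^\ell\,(1-C'/t).
\]
Combine this with (\ref{trace}) and $\ell\le M\log_2t$. For $t$ above some $t_0(q,\delta',M)$ we obtain $\langle|\Tr W^t|^2\rangle_\phi\ge e^{-\delta'}q^\ell$. The uniform average of $|\Tr W^t|^2$ over any good $k$-box is therefore at least $e^{-2\delta'\ell}q^\ell$.

Good $k$-boxes fill a fraction at least $e^{-\delta'\ell}$ of each $0$-box. Replacing each density $\rho(\omega_x)$ by its minimum on each cell of the coarsest grid leaves a total mass at least $e^{-\delta'\ell}$. Finally, (\ref{weak}) holds on all bonds with probability at least $e^{-\delta'\ell}$. Multiplying these factors gives $K_\ell(t)\ge e^{-5\delta'\ell}q^\ell$. \done

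\end{document}
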